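# Zero-rate error exponents beyond regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a classical channel, the zero-rate error exponent of decoding with lists of size $L$ equals the lower umlaut information $\ell_{L+1}$ whenever the latter is finite. We show that this formula does not extend to quantum channels, even after regularisation. For every $L\geq1$ and $\delta\in(0,1)$ we construct a finite-dimensional measurement channel for which $\ell_{L+1}$ is additive on tensor powers, and is the exact zero-rate exponent of codes entangled over blocks of any fixed length. Unrestricted unassisted codes nevertheless attain at least $(L+1-\delta)\,\ell_{L+1}$. They also come within a factor $1-\delta$ of the non-signalling converse of [Girardi et al., arXiv:2503.21479]. The factor $L+1$ is optimal: no channel exceeds the regularised formula by more. For ordinary decoding of $M$ messages at low rates over our channel, we also find the block length at which the gain appears. With the same blocks for all codewords, blocks of $o(\log M)$ uses give no gain, whereas blocks of $O(\log M)$ uses nearly double the exponent.

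## I. Introduction

### A. Motivation

The zero-rate error exponent measures how reliable communication can be made when the rate is positive but arbitrarily small. For classical channels without zero-error capacity, Gallager and Berlekamp identified it as an average Bhattacharyya distance [3, 4]. Holevo and Dalai extended this result to classical-quantum channels [7, 8]. Blinovsky found the classical formula for lists of size $L$ [5, 6].

Girardi et al. [1, 2] placed these formulas in a family $\ell_2,\ell_3,\dots$ of lower bounds on the umlaut information. For general quantum channels, they proved that the regularised umlaut information $U^\infty$ is the zero-rate exponent under activated non-signalling assistance. They deduced the converse

$$E_L^\emptyset(0^+,\mathcal N)\leq U^\infty(\mathcal N) \tag{1}$$

for unassisted list decoding. For classical channels, the right-hand side can be lowered to $\ell_{L+1}$. It is therefore natural to ask whether, for quantum channels, it can be lowered to the regularisation $\ell^\infty_{L+1}$, and if not, by how much this fails.

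Entangled inputs can reduce the error over two channel uses [9] and increase the Holevo information [10]. Superadditivity also occurs for the umlaut information [1] and for the Petz–Rényi channel information [12]. The number of uses needed to see a gain in coherent information can be made arbitrarily large by changing the channel [11]. In each of these examples, however, the gain is visible on a fixed tensor power, so regularisation accounts for it.

Measurement channels seem a particularly unlikely place for anything else to happen. Their classical capacity is single-letter [13]. Moreover, Hirche, Hayashi, Bagan and Calsamiglia proved that entangled inputs do not improve their error exponent for two messages [14]. A different quantum anomaly of list decoding, concerning the zero-error capacity of pure-state channels with classical inputs, was found in [15].

### B. Approach

The probability of confusing two product distributions is governed by their Chernoff distance. This can approach twice the Bhattacharyya distance when the confusion is one-sided, meaning that the shared outputs are likely under one distribution and very unlikely under the other. Berlekamp's converse holds because a large product code always contains a pair of codewords that is confused almost symmetrically [4, 6, 16].

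We construct entangled codes that avoid this obstruction. The messages are linearly ordered, and an output that is possible under $L+1$ messages is always very unlikely under the earliest of them. To arrange this, we equip a classical channel with qubits that act as switches, read by unambiguous discrimination [17] of two nearly parallel states. A switch exchanges one kind of error for another. The two kinds are balanced so that no input state pushes the fidelity below a prescribed value. Each codeword uses an exponentially small entangled correction to suppress the errors that lead towards earlier messages.

### C. Overview of results

Every finite-dimensional channel satisfies (Proposition 4)

$$E_L^\emptyset(0^+,\mathcal N)\leq (L+1)\,\ell_{L+1}^\infty(\mathcal N). \tag{2}$$

Our main result, Theorem 11, shows that the constant is optimal for every $L$. For each $\delta\in(0,1)$ it gives a measurement channel with $0<\ell_{L+1}(\mathcal N)<\infty$ such that

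$$\ell_{L+1}(\mathcal N^{\otimes n})=n\,\ell_{L+1}(\mathcal N)\quad\forall n,\qquad E_L^\emptyset(0^+,\mathcal N)\geq(L+1-\delta)\,\ell_{L+1}(\mathcal N).$$

The same channel saturates (1) up to a factor $1-\delta$. Thus $U^\infty$ cannot be replaced in (1) by $C\,\ell_{L+1}^\infty$ for any $C<L+1$. Moreover, additivity of the product-input formula does not imply that product inputs are optimal. The gap over $\ell^\infty_{L+1}$ persists on an open set of measurements (Corollary 12).

For $L=1$ and for this channel, Theorem 15 shows that blocks of order $\log M$ are necessary and sufficient for the gain, when $M\to\infty$ messages are sent at low rate and all codewords use the same blocks.

Section II introduces the quantities and proves (2). Section III contains the construction, Section IV treats the block length, and Section V lists open questions.

## II. Lower umlaut information of a quantum channel

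### A. Notation and preliminaries

Hilbert spaces are finite dimensional, logarithms are natural, and $[n]=\{1,\dots,n\}$. We fix $L\geq1$ and write $K:=L+1$. A *measurement channel* maps a state $\rho$ to the distribution $y\mapsto\operatorname{Tr}[\rho\Lambda_y]$, where $\{\Lambda_y\}_{y\in\mathcal Y}$ is a finite POVM.

An unassisted code for $\mathcal N^{\otimes n}$ consists of $M$ input states and a measurement that returns a list of at most $L$ messages. An error occurs when the message sent is not on the list. Let $\varepsilon_L(M,\mathcal N^{\otimes n})$ be the least average error probability, and set

$$E_L^\emptyset(r,\mathcal N):=\liminf_{n\to\infty}-\frac1n\log\varepsilon_L(\lceil e^{rn}\rceil,\mathcal N^{\otimes n}),\qquad E_L^\emptyset(0^+,\mathcal N):=\lim_{r\to0^+}E_L^\emptyset(r,\mathcal N).$$

A code has *depth at most $m$* if $[n]$ can be partitioned into blocks of size at most $m$ so that every codeword is a mixture of states that are products across the blocks. The partition is the same for all messages, and the decoder is unrestricted. We denote the exponents of these codes by $E_L^{(m)}$.

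The channel umlaut information [1] is

$$U(\mathcal N)=\sup_\rho\min_\sigma D\big(\rho\otimes\sigma\,\big\|\,\rho^{1/2}J\rho^{1/2}\big),$$

where $J$ is the unnormalised Choi operator and $D$ is the Umegaki relative entropy. Its regularisation is $U^\infty(\mathcal N)=\lim_n\frac1nU(\mathcal N^{\otimes n})$.

### B. Definition and basic properties

The log-Euclidean fidelity [19] of $K$ states is defined by

$$-\log F(\rho_0,\dots,\rho_L):=\min_\sigma\frac1K\sum_{a=0}^LD(\sigma\|\rho_a).$$

It is at most one, and it cannot decrease when a channel is applied to all its arguments. For probability distributions it equals $\sum_y\prod_aP_a(y)^{1/K}$, which is continuous and jointly concave.

**Definition 1 (Lower umlaut information).** For a quantum channel $\mathcal N$, let

$$\ell_K(\mathcal N):=\sup\ \mathbb E\big[-\log F\big(\mathcal N(\rho_{Z_0}),\dots,\mathcal N(\rho_{Z_L})\big)\big],\qquad \ell_K^\infty(\mathcal N):=\sup_{n\geq1}\frac1n\ell_K(\mathcal N^{\otimes n}).$$

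The first supremum is over finite ensembles $\{p_z,\rho_z\}$, and $Z_0,\dots,Z_L$ are independent with law $p$.

This is the quantity $\ell_{K,u_K}$ of [1], optimised over input ensembles. For classical channels it has the following meaning.

**Theorem 2 (Classical zero-rate exponent [3–6]).** *Let $W$ be a classical channel with finite alphabets in which any $K$ inputs have a common possible output. Then $E_L^\emptyset(0^+,W)=\ell_K(W)$.*

We will also use a chain rule.

**Lemma 3 (Chain rule).** *Let $P_0,\dots,P_L$ be distributions on $\mathcal Y^n$. Suppose that, for every $k$ and every prefix $y_1\dots y_{k-1}$ possible under all of them, the conditional distributions of $y_k$ have fidelity at least $\phi_k$. Then $F(P_0,\dots,P_L)\geq\prod_k\phi_k$.*

*Proof.* Factor each $P_a$ into conditional distributions, and sum over $y_n,y_{n-1},\dots,y_1$ in this order. ∎

For a measurement channel, each conditional distribution is the output of a single use on some state, even if the input is entangled. This observation is taken from [14].

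**Proposition 4 (General converse).** *Every quantum channel satisfies $E_L^\emptyset(0^+,\mathcal N)\leq K\,\ell_K^\infty(\mathcal N)$.*

*Proof.* Take a code for $\mathcal N^{\otimes n}$ with $M>K^2$ messages and average error $\varepsilon$. Keep the messages with error at most $2\varepsilon$; there are at least $M/2$ of them. Let $i_0,\dots,i_L$ be distinct kept messages, with output states $\tau_a$ and distributions $Q_a$ of the decoded list. Then

$$F(\tau_0,\dots,\tau_L)\overset{\rm(i)}{\leq}F(Q_0,\dots,Q_L)\overset{\rm(ii)}{\leq}\sum_{a=0}^L\ \sum_{\mathcal L\not\ni i_a}\ \prod_{a'}Q_{a'}(\mathcal L)^{1/K}\overset{\rm(iii)}{\leq}K(2\varepsilon)^{1/K}.$$

Here (i) is data processing, (ii) holds because every list $\mathcal L$ misses one of the $K$ messages, and (iii) is Hölder's inequality.

The probability that $K$ independent uniform samples from the kept messages are distinct is at least $1-K^2/M$. Hence

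$$n\,\ell_K^\infty(\mathcal N)\geq\Big(1-\frac{K^2}{M}\Big)\Big(\frac1K\log\frac1{2\varepsilon}-\log K\Big).$$

Setting $M=\lceil e^{rn}\rceil$ and letting $n\to\infty$ proves the claim. ∎

### C. Operational interpretation for codes of bounded depth

For measurement channels, the regularised formula describes codes of large but fixed depth.

**Proposition 5 (Codes of bounded depth).** *Let $\mathcal N$ be a measurement channel with $\ell_K(\mathcal N)<\infty$. For every $m\geq1$,*

$$\frac1m\ell_K(\mathcal N^{\otimes m})\leq E_L^{(m)}(0^+,\mathcal N)\leq\ell_K^\infty(\mathcal N).$$

*In particular, $\sup_mE_L^{(m)}(0^+,\mathcal N)=\ell_K^\infty(\mathcal N)$.*

The proof is a reduction to Theorem 2 and is given in Appendix A.

## III. Optimality of the converse

### A. Definition of the channel

Let $q\geq L+2$ be an integer. Let $\mathcal T$ and $\mathcal T^+$ be the families of subsets of $[q]$ of size $L$ and $K$, respectively. Let $\mathcal W$ be a set of $q$ further letters, and put

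$$\mathcal X:=[q]\sqcup\mathcal W,\qquad\mathcal Y:=\mathcal T\sqcup\mathcal T^+\sqcup\{\perp\}\sqcup\mathcal X,\qquad t:=|\mathcal T|,\qquad c:=\frac1{4t}.$$

The unions are disjoint. For $L=1$, in particular, the outcomes $\{x\}$ and $x$ are different.

For $\nu\in(0,\frac14]$, define $\lambda>0$ and $\eta\in(0,1)$ by

$$e^{-\lambda}=\frac{c\nu}{144}=\eta^{\,1-q^{-L}}. \tag{3}$$

Since $1-q^{-L}>L/K\geq1/K$, all sufficiently small $\nu$ satisfy

$$\nu^K\leq\frac\eta2,\qquad c\,\eta^{L/K}\geq e^{-\lambda}. \tag{4}$$

We assume (4) from now on.

On a qubit, define the unnormalised vectors and operators

$$|h\rangle:=\nu^{-1/2}|1\rangle,\qquad|g\rangle:=|0\rangle-|h\rangle,\qquad G:=|g\rangle\langle g|,\qquad H:=|h\rangle\langle h|.$$

Using $|u\pm v\rangle\langle u\pm v|\leq2|u\rangle\langle u|+2|v\rangle\langle v|$, we obtain

$$\mathbb 1=|0\rangle\langle0|+\nu H,\qquad\mathbb 1\leq3(G+H),\qquad H\leq2(\mathbb 1+G). \tag{5}$$

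**Definition 6 (Switch channel).** The input space is $\mathbb C^{\mathcal X}\otimes(\mathbb C^2)^{\otimes\mathcal T}$, consisting of a letter and one qubit for each $T\in\mathcal T$. The POVM is $\Lambda_y=\sum_{x\in\mathcal X}|x\rangle\langle x|\otimes\Lambda_{y|x}$, with the following elements.

- If $x\in T$, then $\Lambda_{T|x}=c\,\mathbb 1$.
- If $x\in[q]\setminus T$, then $\Lambda_{T|x}=c\,\nu^KG_T$ and $\Lambda_{T\cup\{x\}|x}=c\,\nu H_T$. The subscript names the qubit acted on.
- If $x\in\mathcal W$, then $\Lambda_{T|x}=\frac{\eta-\nu^K}{t}\mathbb 1$ for all $T\in\mathcal T$.
- For every $x\in\mathcal X$, we set $\Lambda_{\perp|x}=\nu^K\mathbb 1$ and $\Lambda_{x|x}=\mathbb 1-\sum_{y\neq x}\Lambda_{y|x}$.

All other elements vanish.

Since $\nu^KG+\nu H\leq2\cdot\mathbb 1$ and $\eta<1$, every $\Lambda_{x|x}$ is positive. In the rest of Sections III and IV, $\mathcal N$ denotes this channel. The letters in $\mathcal W$ form a classical erasure channel, which is included to make the additivity exact. Our entangled codes do not use them.

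### B. Additivity

For $x_0,\dots,x_L\in\mathcal X$, put

$$d(x_0,\dots,x_L):=\begin{cases}0&\text{if all }x_a\text{ lie in }\mathcal W\text{ and are equal},\\ \log(1/\eta)&\text{if all }x_a\text{ lie in }\mathcal W\text{ and are not all equal},\\ \lambda&\text{otherwise.}\end{cases}$$

Any $K$ i.i.d. letters of $\mathcal W$ are all equal with probability at least $q^{-L}$. By (3), any i.i.d. letters $X_0,\dots,X_L$ of $\mathcal X$ therefore satisfy

$$\mathbb E\,d(X_0,\dots,X_L)\leq\lambda, \tag{6}$$

with equality for the uniform distribution on $\mathcal W$.

**Lemma 7 (Fidelity of a single use).** *For all letters $x_a$ and all states $\rho_a$ of the qubits, the outputs of $\mathcal N$ on $|x_a\rangle\langle x_a|\otimes\rho_a$, $a=0,\dots,L$, have fidelity at least $e^{-d(x_0,\dots,x_L)}$. Equality holds if all the letters lie in $\mathcal W$.*

*Proof.* If all the letters lie in $\mathcal W$, the fidelity is $1$ when they are equal and $\eta$ otherwise.

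Suppose next that between $1$ and $L$ different letters of $[q]$ occur, and choose $T\in\mathcal T$ containing them. The outcome $T$ has probability $c$ under each of them. By (4), it has probability at least $c\eta$ under each of the at most $L$ inputs with a letter in $\mathcal W$. Hence $F\geq c\,\eta^{L/K}\geq e^{-\lambda}$.

Finally, let the $x_a$ be $K$ different letters of $[q]$, and put $T_a:=\{x_{a'}:a'\neq a\}$. If $\operatorname{Tr}[\rho_aG_{T_a}]\geq\frac16$ for some $a$, the outcome $T_a$ gives $F\geq c\nu/6$. Otherwise (5) shows that $\operatorname{Tr}[\rho_aH_{T_a}]\geq\frac16$ for all $a$, and the outcome $\{x_0,\dots,x_L\}$ gives $F\geq c\nu/6$. In both cases $F\geq e^{-\lambda}$. ∎

**Proposition 8 (Additivity).** *We have $\ell_K(\mathcal N^{\otimes n})=n\lambda$ for every $n$. Moreover, $U^\infty(\mathcal N)\leq K\log(1/\nu)$.*

*Proof.* The channel measures the letters. Every output of $\mathcal N^{\otimes n}$ is therefore a mixture of outputs on inputs $|x\rangle\langle x|\otimes\rho$, where $x\in\mathcal X^n$ and $\rho$ is a state of all $tn$ qubits. Since $-\log F$ is convex on distributions, it suffices to consider ensembles of such inputs.

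For $K$ of these inputs, with words $x_0,\dots,x_L$, Lemmas 3 and 7 give

$$-\log F\leq\sum_{k=1}^nd(x_{0,k},\dots,x_{L,k}).$$

Averaging and using (6) yields $\ell_K(\mathcal N^{\otimes n})\leq n\lambda$. The uniform ensemble on $\mathcal W^n$ attains this value.

The Choi operator satisfies $J^{\otimes n}\geq\nu^{Kn}\,\mathbb 1\otimes|{\perp}\rangle\langle{\perp}|^{\otimes n}$. Taking $\sigma=|{\perp}\rangle\langle{\perp}|^{\otimes n}$ and using operator monotonicity of the logarithm gives $U(\mathcal N^{\otimes n})\leq nK\log(1/\nu)$. ∎

### C. Ordered codes

Fix $\beta\in(0,\frac12)$, and set $\gamma:=\beta/(2L)$ and $b:=\lceil2LK/\gamma\rceil$. Choose $q$ so large that $\kappa:=2/q$ satisfies

$$(K^2+Lb)\,\kappa\leq\gamma, \tag{7}$$

and put $r_0:=2/q^2$. None of these parameters depends on $\nu$.

By Hoeffding's inequality, a uniform word of $[q]^n$ agrees with a fixed word in more than $\kappa n$ positions with probability at most $e^{-r_0n}$. For every $n$ and every $M\leq\lceil e^{r_0n}\rceil$, greedy selection thus gives words $x_1,\dots,x_M\in[q]^n$, any two of which agree in at most $\kappa n$ positions.

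The qubits of the $n$ uses are indexed by $\Omega:=[n]\times\mathcal T$. Call a message $j$ *visible* in $C\subseteq\Omega$ if

$$\big|\{k\in[n]:\ x_{j,k}\in T\text{ for some }(k,T)\in C\}\big|\geq\gamma n.$$

A message visible in $C$ is visible in every superset of $C$. The following is a Johnson-type bound [20].

**Lemma 9.** *If $|C|<Kn$, then fewer than $b$ messages are visible in $C$.*

*Proof.* The set $\tilde C:=\{(k,z):z\in T\text{ for some }(k,T)\in C\}$ has fewer than $LKn$ elements. A visible message $j$ contributes at least $\gamma n$ pairs $(k,x_{j,k})$ to $\tilde C$, and two messages share at most $\kappa n$ pairs. If $b$ messages were visible, (7) would give

$$|\tilde C|\geq b\gamma n-\binom b2\kappa n\geq\frac{b\gamma n}2\geq LKn,$$

a contradiction. ∎

Let $f_i(C):=1$ if no message $j<i$ is visible in $C$, and $f_i(C):=0$ otherwise. Since $\langle0|$ and $\langle g|$ are linearly independent, there is a unique vector $\Psi_i\in(\mathbb C^2)^{\otimes\Omega}$ such that

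$$\big(\langle g|^{\otimes C}\otimes\langle0|^{\otimes\Omega\setminus C}\big)|\Psi_i\rangle=f_i(C)\qquad\forall\,C\subseteq\Omega. \tag{8}$$

As $f_i(\emptyset)=1$, we have $\|\Psi_i\|\geq1$. The codeword of message $i$ is

$$|x_i\rangle\otimes|\Psi_i\rangle/\|\Psi_i\|.$$

We write $P_i$ for its output distribution, and also for the marginals of that distribution.

Substituting $\langle h|=\langle0|-\langle g|$ and using (8), we find for disjoint $Y,S\subseteq\Omega$ that

$$\big(\langle g|^{\otimes Y}\otimes\langle h|^{\otimes S}\otimes\langle0|^{\otimes\Omega\setminus(Y\cup S)}\big)|\Psi_i\rangle=\sum_{Z\subseteq S}(-1)^{|Z|}f_i(Y\cup Z)=:\partial_Sf_i(Y). \tag{9}$$

**Proposition 10 (One-sided confusion).** *Let $i_0<i_1<\dots<i_L$, let $R\subseteq[n]$, and let $y\in\mathcal Y^R$ satisfy $P_{i_a}(y)>0$ for all $a$. Then*

$$P_{i_0}(y)\leq5^{tn}\,\nu^{K(|R|-\beta n)}.$$

*Proof.* We proceed in three steps.

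**First step: reduction to counting.** Let $n_\perp$ be the number of symbols $\perp$ in $y$, and define

$$\begin{aligned}Y_a&:=\{(k,T):\ k\in R,\ x_{i_a,k}\notin T,\ y_k=T\},\\ E_a&:=\{(k,T):\ k\in R,\ x_{i_a,k}\notin T,\ y_k=T\cup\{x_{i_a,k}\}\}.\end{aligned}$$

Then

$$\begin{aligned}P_{i_a}(y)&\overset{\rm(i)}{\leq}\nu^{K(n_\perp+|Y_a|)+|E_a|}\,\langle\Psi_{i_a}|\,G^{\otimes Y_a}\otimes H^{\otimes E_a}\otimes\mathbb 1\,|\Psi_{i_a}\rangle\\ &\overset{\rm(ii)}{=}\sum_{E_a\subseteq S\subseteq\Omega\setminus Y_a}\nu^{K(n_\perp+|Y_a|)+|S|}\,\big(\partial_Sf_{i_a}(Y_a)\big)^2.\end{aligned} \tag{10}$$

In (i) we used $c\leq1$ and $\|\Psi_{i_a}\|\geq1$, and bounded the remaining POVM elements by $\mathbb 1$. In (ii) we inserted $\mathbb 1=|0\rangle\langle0|+\nu H$ on each remaining qubit and applied (9).

We have $|\partial_Sf_i|\leq2^{|S|}$ and $\sum_{S\subseteq\Omega}4^{|S|}=5^{tn}$. It therefore suffices to prove

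$$K(n_\perp+|Y_0|)+|S|\geq K(|R|-\beta n) \tag{11}$$

for each $S$ that gives a non-zero term in (10) with $a=0$. Fix such an $S$. If $|Y_0\cup S|\geq Kn$, then (11) is immediate. By Lemma 9, we may thus assume that fewer than $b$ messages are visible in $Y_0\cup S$.

Call $k\in R$ *generic* if $x_{i_0,k},\dots,x_{i_L,k}$ are distinct. At most $K^2\kappa n$ positions of $R$ are not generic. At a generic position we have $y_k\notin\mathcal X$, since an outcome in $\mathcal X$ determines the input letter. A generic position that is not counted by $n_\perp+|Y_0|$ is therefore of one of two kinds: either $y_k\in\mathcal T$ contains $x_{i_0,k}$, or $y_k\in\mathcal T^+$.

**Second step: positions of the first kind.** Let $a\geq1$. Since $P_{i_a}(y)>0$, equations (9) and (10) show that $f_{i_a}$ is non-zero on some superset of $Y_a$. As $i_0<i_a$, the message $i_0$ is not visible in $Y_a$.

At a position of the first kind, $y_k$ has only $L$ elements, so it misses $x_{i_a,k}$ for some $a\geq1$. Then $(k,y_k)\in Y_a$ and $x_{i_0,k}\in y_k$. For each $a$ this happens at fewer than $\gamma n$ positions. There are thus at most $L\gamma n$ positions of the first kind.

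**Third step: positions of the second kind.** Here $y_k$ must contain all $K$ letters. Hence $s:=(k,T)$ lies in $E_0\subseteq S$, where $T=\{x_{i_1,k},\dots,x_{i_L,k}\}$. Now

$$0\neq\partial_Sf_{i_0}(Y_0)=\sum_{Z\subseteq S\setminus\{s\}}(-1)^{|Z|}\big[f_{i_0}(Y_0\cup Z)-f_{i_0}(Y_0\cup Z\cup\{s\})\big].$$

One of the brackets is non-zero, so some message $j<i_0$ becomes visible when $s$ is added to a subset of $Y_0\cup S$. This forces $x_{j,k}\in T$, and $j$ is visible in $Y_0\cup S$.

At position $k$, therefore, one of fewer than $b$ fixed words $x_j$, with $j<i_0$, agrees with one of $x_{i_1},\dots,x_{i_L}$. There are at most $Lb\kappa n$ such positions.

Adding the three counts and using (7), we obtain

$$n_\perp+|Y_0|\geq|R|-(K^2\kappa+L\gamma+Lb\kappa)\,n\geq|R|-\beta n,$$

which proves (11). ∎

The codewords are close to product states. Indeed, $\partial_Sf_i(\emptyset)=0$ for $0<|S|<\gamma n$, so (9) gives

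$$\big\||\Psi_i\rangle-|0\rangle^{\otimes\Omega}\big\|^2\leq(5^t\nu^\gamma)^n.$$

For small $\nu$, this tends to zero exponentially fast.

### D. The zero-rate exponent

> **Theorem 11 (Failure of the regularised formula).** *For every $L\geq1$ and $\delta\in(0,1)$, there are a measurement channel $\mathcal N$ with $0<\ell_{L+1}(\mathcal N)<\infty$ and a rate $r_0>0$ with the following properties.*
>
> *(a) For all $m\geq1$,*
> $$E_L^{(m)}(0^+,\mathcal N)=\frac1m\ell_{L+1}(\mathcal N^{\otimes m})=\ell_{L+1}(\mathcal N).$$
>
> *(b) For all $r\in(0,r_0]$, and hence also for $r=0^+$,*
> $$E_L^\emptyset(r,\mathcal N)\geq\max\big\{(L+1-\delta)\,\ell_{L+1}(\mathcal N),\ (1-\delta)\,U^\infty(\mathcal N)\big\}.$$

*Proof.* Take $\beta:=\delta/(4K)$, choose $q$ according to (7), and put

$$E_*:=K(1-2\beta)\log\frac1\nu-\log\big(2\cdot5^t|\mathcal Y|\big).$$

We have $K(1-2\beta)=K-\delta/2$, and $\lambda-\log(1/\nu)$ does not depend on $\nu$. We can therefore fix $\nu$ so small that (4) holds and

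$$E_*\geq\max\Big\{(K-\delta)(\lambda+1),\ (1-\delta)K\log\frac1\nu\Big\}. \tag{12}$$

Claim (a) follows from Propositions 5 and 8.

For (b), use the ordered code, and let the decoder return $L$ messages of largest likelihood. A message that is left off the list has the least likelihood among some $K$ messages. Every message thus has error probability at most

$$|\mathcal Y|^n\,\max_{y\in\mathcal Y^n}\ \max_{i_0<\dots<i_L}\ \min_aP_{i_a}(y). \tag{13}$$

By Proposition 10 with $R=[n]$, this is at most $\big(5^t|\mathcal Y|\,\nu^{K(1-\beta)}\big)^n\leq e^{-nE_*}$. Claim (b) now follows from (12) and Proposition 8. ∎

The construction uses exact cancellations, but the gap survives small perturbations of the channel.

**Corollary 12 (Stability).** *For every $L\geq1$ and $\delta\in(0,1)$, there is a non-empty open set of POVMs, with the input space and outcome set of Theorem 11, whose channels $\mathcal N'$ satisfy*

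$$E_L^\emptyset(0^+,\mathcal N')\geq(L+1-\delta)\,\ell_{L+1}^\infty(\mathcal N'),\qquad0<\ell_{L+1}^\infty(\mathcal N')<\infty.$$

*Proof.* Let $\zeta:=\nu^{K^2/\beta}$, and consider the POVMs with

$$e^{-1}\Lambda_y<\Lambda'_y<\Lambda_y+\zeta\mathbb 1\qquad\forall\,y.$$

This set is open and contains $\Lambda'_y=(1-\zeta)\Lambda_y+\zeta\mathbb 1/|\mathcal Y|$. By the left inequality, fidelities over $n$ uses decrease by a factor of at most $e^n$. Hence $\ell_K^\infty(\mathcal N')\leq\lambda+1$.

For the ordered code, the right inequality gives

$$P_i'(y)\leq\sum_{R\subseteq[n]}\zeta^{\,n-|R|}P_i(y|_R).$$

Given $y$ and $i_0<\dots<i_L$, let $R_a$ index a largest term of this sum for $i_a$. If $n-|R_a|\geq\beta n/K$ for some $a$, then $P'_{i_a}(y)\leq2^n\nu^{Kn}$. Otherwise $R:=\bigcap_aR_a$ has at least $(1-\beta)n$ elements, and $P'_{i_a}(y)\leq2^nP_{i_a}(y|_R)$ for all $a$. Applying Proposition 10 in the second case, we obtain in both cases

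$$\min_aP'_{i_a}(y)\leq2^n\,5^{tn}\,\nu^{K(1-2\beta)n}.$$

By (13), $E_L^\emptyset(0^+,\mathcal N')\geq E_*$, and (12) gives the claimed gap. Positivity of $\ell_K^\infty(\mathcal N')$ follows from Proposition 4. ∎

## IV. The depth needed for a gain

In this section $L=1$, and $\mathcal N$ is the channel of Theorem 11. We now allow the depth to grow with $n$.

The converse rests on one observation. The asymmetry between two codewords is controlled by statistics that each depend on one of the codewords only through its letters. Such statistics cannot order many messages if the blocks are short. This resembles the linear lower bound on the one-way communication complexity of comparing two integers [21], although we do not use that result.

### A. Confusability of two codewords

Fix a partition of $[n]$ into blocks $V$ of size at most $m$. Consider codewords

$$|x_i\rangle\langle x_i|\otimes\bigotimes_V\rho_{i,V},\qquad x_i\in\mathcal X^n, \tag{14}$$

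with output distributions $P_i$. Let $\omega_i$ be the number of letters of $x_i$ that lie in $\mathcal W$.

For two messages $i,j$, let $\mathcal D$ be the set of positions at which $x_i$ and $x_j$ carry different letters of $[q]$. For disjoint $Y,E\subseteq\mathcal D\cap V$, define

$$p_{ij}(Y,E):=\operatorname{Tr}\Big[\rho_{i,V}\prod_{k\in Y}G_{(k,\{x_{j,k}\})}\prod_{k\in E}H_{(k,\{x_{j,k}\})}\Big].$$

We then set

$$a_{ij}^V:=\max\big\{|Y|:\ Y\subseteq\mathcal D\cap V,\ p_{ij}(Y,\emptyset)\geq24^{-|\mathcal D\cap V|}\big\},\qquad a_{ij}:=\sum_Va_{ij}^V.$$

The empty set always qualifies. For fixed $i$, the number $a_{ij}^V\in[0,|V|]$ is a function of $x_j|_V$ alone.

**Lemma 13.** *For codewords of the form (14),*

$$-\log\sum_y\min\{P_i(y),P_j(y)\}\leq\sum_{k=1}^nd(x_{i,k},x_{j,k})+\big(|a_{ij}-a_{ji}|+|\omega_i-\omega_j|+2m\big)\log\frac1\nu. \tag{15}$$

*Proof.* **First step: a single block.** Let $s:=|\mathcal D\cap V|$. We construct a partition $\mathcal D\cap V=Y\sqcup Y'\sqcup E$ such that

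$$p_{ij}(Y,E)\geq144^{-s},\qquad p_{ji}(Y',E)\geq144^{-s},\qquad|Y|-|Y'|\geq a_{ij}^V-a_{ji}^V. \tag{16}$$

Start with a set $Y$ attaining $a_{ij}^V$, and with $Y'=E=\emptyset$. Assign the other positions one at a time, using the first of these rules that applies.

1. Add the position to $Y$ if this multiplies $p_{ij}(Y,E)$ by at least $\frac16$.
2. Add it to $Y'$ if this multiplies $p_{ji}(Y',E)$ by at least $\frac16$.
3. Add it to $E$. Since $G+H\geq\frac13\mathbb 1$, this multiplies both numbers by at least $\frac16$.

At the end we have $|Y|\geq a_{ij}^V$, $p_{ij}(Y,E)\geq144^{-s}$ and $p_{ji}(Y',E)\geq6^{-s}$. The last inequality in (5) gives

$$6^{-s}\leq p_{ji}(Y',E)\leq2^{|E|}\sum_{Z\subseteq E}p_{ji}(Y'\cup Z,\emptyset).$$

Some term of the sum is thus at least $24^{-s}$, so $|Y'|\leq a_{ji}^V$. This proves (16). Exchanging the roles of $i$ and $j$ gives a second partition, which satisfies (16) with the last inequality reversed.

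**Second step: combining the blocks.** Begin with the first partition in every block, and pass to the second one block at a time. Each change alters the total $\Delta:=|Y|-|Y'|$ by at most $2m$. At some stage we thus have a partition $\mathcal D=Y\sqcup Y'\sqcup E$ with

$$|\Delta|\leq|a_{ij}-a_{ji}|+2m.$$

Choose the outcome $\{x_{j,k}\}$ on $Y$, the outcome $\{x_{i,k}\}$ on $Y'$, and the outcome $\{x_{i,k},x_{j,k}\}$ on $E$. Under $i$, these outcomes have joint probability at least

$$c^{|\mathcal D|}\,\nu^{2|Y|+|E|}\,144^{-|\mathcal D|}=e^{-\lambda|\mathcal D|}\,\nu^{\Delta}.$$

Under $j$, the same bound holds with $-\Delta$ in place of $\Delta$. Both probabilities are at least $e^{-\lambda|\mathcal D|}\nu^{|\Delta|}$.

**Third step: the remaining positions.** Outside $\mathcal D$ we use only POVM elements proportional to $\mathbb 1$, so their contributions multiply.

If both letters equal $x\in[q]$, the outcome $\{x\}$ has probability $c\geq e^{-\lambda}$ under both messages. If both letters lie in $\mathcal W$, the minimum of the two probabilities, summed over the outcomes, is $e^{-d(x_{i,k},x_{j,k})}$.

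Finally, suppose that only $x_i$ has a letter of $\mathcal W$ at $n_1$ positions, and only $x_j$ has one at $n_2$ positions. Then $n_1-n_2=\omega_i-\omega_j$. At each of these positions, choose the singleton of the letter that lies in $[q]$. Under either message these outcomes have probability at least

$$c^{\,n_1+n_2}\,\eta^{\max\{n_1,n_2\}}=(c\sqrt\eta)^{n_1+n_2}\,\eta^{|n_1-n_2|/2}\geq e^{-\lambda(n_1+n_2)}\,\nu^{|\omega_i-\omega_j|},$$

where we used (4). Multiplying all the contributions proves (15). ∎

### B. The threshold

We need a subcode on which all sums over blocks concentrate. The next lemma is a variant of the wringing technique of Dueck and Ahlswede [18]. Its proof is in Appendix B.

**Lemma 14 (Wringing).** *Let $x_1,\dots,x_M\in\mathcal X^n$ with $M\geq2$, and partition $[n]$ into blocks $V$ of size at most $m$. There is a set $\mathcal C\subseteq[M]$ with $|\mathcal C|\geq\sqrt M$ that has the following property. For $j$ uniform on $\mathcal C$, and for every function $\varphi(x)=\sum_V\varphi_V(x|_V)$ with $0\leq\varphi_V\leq|V|$,*

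$$\mathbb E\big|\varphi(x_j)-\mathbb E\varphi(x_j)\big|\leq n\sqrt{\frac{m\log|\mathcal X|}{\log M}}.$$

> **Theorem 15 (Depth threshold).** *Let $L=1$, and let $\delta$, $\mathcal N$ and $r_0$ be as in the proof of Theorem 11. Let $M_n\to\infty$ with $\log M_n\leq r_0n$. Let $\varepsilon_n$ be the least error of a code for $\mathcal N^{\otimes n}$ with $M_n$ messages and depth at most $m_n$.*
>
> *(a) If $m_n=o(\log M_n)$, then $\ \limsup_n-\frac1n\log\varepsilon_n\leq\ell_2(\mathcal N)$.*
>
> *(b) If $m_n\geq2\lceil r_0^{-1}\log M_n\rceil$, then $\ \liminf_n-\frac1n\log\varepsilon_n\geq(2-\delta)\,\ell_2(\mathcal N)$.*

In particular, at any rate in $(0,r_0]$, codes of depth $o(n)$ cannot exceed the zero-rate exponent of product codes.

*Proof.* (a) For a fixed decoder, the error of a message is affine in its codeword. Measuring the letters preserves the product structure across blocks. We may therefore assume that all codewords have the form (14).

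Keep the messages whose error is at most $2\varepsilon_n$; there are at least $M_n/2$ of them. Any two distinct kept messages satisfy

$$\sum_y\min\{P_i(y),P_j(y)\}\leq4\varepsilon_n. \tag{17}$$

Apply Lemma 14 to the kept messages, and let $\alpha_i$ be the average of $a_{ij}$ over $j\in\mathcal C$. For every $i$, the average of $|a_{ij}-\alpha_i|$ over $j\in\mathcal C$ is at most $\xi_nn$, where

$$\xi_n:=\sqrt{\frac{m_n\log|\mathcal X|}{\log(M_n/2)}}\longrightarrow0.$$

Fix an integer $N$. The pairs $(\alpha_i,\omega_i)$ lie in $[0,n]^2$. Hence there is a subset $\mathcal C'\subseteq\mathcal C$ of size at least $|\mathcal C|/N^2$ on which each coordinate varies by at most $n/N$. For $i,j$ independent and uniform on $\mathcal C'$,

$$\mathbb E\big[|a_{ij}-a_{ji}|+|\omega_i-\omega_j|\big]\leq\frac{2n}N+2N^2\xi_nn.$$

We now average (15) over these pairs. The left-hand side vanishes for $i=j$. Using (6) and (17), we obtain

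$$\Big(1-\frac1{|\mathcal C'|}\Big)\frac1n\log\frac1{4\varepsilon_n}\leq\lambda+\Big(\frac2N+2N^2\xi_n+\frac{2m_n}n\Big)\log\frac1\nu.$$

As $n\to\infty$, we have $|\mathcal C'|\to\infty$ and $m_n/n\to0$. Letting $N\to\infty$ afterwards proves (a), since $\lambda=\ell_2(\mathcal N)$.

(b) Put $m:=\lceil r_0^{-1}\log M_n\rceil\leq n$, and partition $[n]$ into blocks with lengths in $[m,2m)$. Each block supports an ordered code with $M_n$ messages. Encode $i$ by the product of the $i$-th codewords of all the blocks.

If $i<j$ and $y$ is possible under both, Proposition 10 applies in every block and gives $P_i(y)\leq5^{tn}\nu^{2(1-\beta)n}$. The claim follows from (12) and (13). ∎

## V. Outlook

Regularisation optimises over inputs on a fixed number of uses, applies a memoryless coding theorem, and then lets that number grow. For the non-signalling zero-rate exponent, this procedure gives the correct answer [1]. We have shown that for the unassisted exponent it can lose a factor arbitrarily close to $L+1$, even when the quantity being regularised is additive. Finding a useful characterisation of $E_L^\emptyset(0^+,\mathcal N)$ is an open problem, already for measurement channels.

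Our channels have large input dimension, and we have not tried to reduce it. It would be interesting to know whether a qubit measurement can exceed its regularised formula. We have located the depth threshold only for $L=1$, for our channel, and for a partition shared by all codewords. Larger lists, or partitions that depend on the message, may behave differently.

Finally, our construction needs quantum inputs and keeps $L$ fixed. It does not decide the conjecture of [1] on the large-list limit for classical-quantum channels.

## References

[1] F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta, and L. Lami, *Quantum umlaut information*, arXiv:2503.21479.

[2] F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta, and L. Lami, *Umlaut information*, arXiv:2503.18910.

[3] R. G. Gallager, *A simple derivation of the coding theorem and some applications*, IEEE Trans. Inf. Theory **11**, 3 (1965).

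[4] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, *Lower bounds to error probability for coding on discrete memoryless channels. II*, Inf. Control **10**, 522 (1967).

[5] V. M. Blinovsky, *Error probability exponent of list decoding at low rates*, Probl. Inf. Transm. **37**, 277 (2001).

[6] M. Bondaschi and M. Dalai, *A revisitation of low-rate bounds on the reliability function of discrete memoryless channels for list decoding*, arXiv:1912.04411.

[7] A. S. Holevo, *Reliability function of general classical-quantum channel*, IEEE Trans. Inf. Theory **46**, 2256 (2000).

[8] M. Dalai, *Lower bounds on the probability of error for classical and classical-quantum channels*, IEEE Trans. Inf. Theory **59**, 8027 (2013).

[9] C. H. Bennett, C. A. Fuchs, and J. A. Smolin, *Entanglement-enhanced classical communication on a noisy quantum channel*, arXiv:quant-ph/9611006.

[10] M. B. Hastings, *Superadditivity of communication capacity using entangled inputs*, Nat. Phys. **5**, 255 (2009).

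[11] T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. Pérez-García, and S. Strelchuk, *Unbounded number of channel uses may be required to detect quantum capacity*, Nat. Commun. **6**, 6739 (2015).

[12] H.-C. Cheng and M. Berta, *Superadditivity for entanglement-assisted communication*, arXiv:2607.15151.

[13] P. W. Shor, *Additivity of the classical capacity of entanglement-breaking quantum channels*, J. Math. Phys. **43**, 4334 (2002).

[14] C. Hirche, M. Hayashi, E. Bagan, and J. Calsamiglia, *Discrimination power of a quantum detector*, arXiv:1610.07644.

[15] M. Dalai, F. Girardi, and L. Lami, *Zero-error list decoding for classical-quantum channels*, arXiv:2601.09786.

[16] J. Komlós, *A strange pigeon-hole principle*, Order **7**, 107 (1990).

[17] I. D. Ivanovic, *How to differentiate between non-orthogonal states*, Phys. Lett. A **123**, 257 (1987).

[18] G. Dueck, *The strong converse of the coding theorem for the multiple-access channel*, J. Combin. Inform. System Sci. **6**, 187 (1981); R. Ahlswede, *An elementary proof of the strong converse theorem for the multiple-access channel*, ibid. **7**, 216 (1982).

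[19] T. Nuradha, H. K. Mishra, F. Leditzky, and M. M. Wilde, *Multivariate fidelities*, arXiv:2404.16101.

[20] S. M. Johnson, *A new upper bound for error-correcting codes*, IRE Trans. Inf. Theory **8**, 203 (1962).

[21] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, *On data structures and asymmetric communication complexity*, J. Comput. Syst. Sci. **57**, 37 (1998).

## Appendix A: Proof of Proposition 5

Since $\ell_K(\mathcal N)<\infty$, any $K$ outputs of $\mathcal N$ have positive fidelity. By compactness, these fidelities are at least some $\phi>0$. By Lemma 3, any $K$ outputs of $\mathcal N^{\otimes s}$ have fidelity at least $\phi^s$.

For the lower bound, restrict $\mathcal N^{\otimes m}$ to the states of a finite ensemble. Theorem 2 applies to the resulting classical channel, and its codes have depth at most $m$. Optimising over the ensemble gives the claim.

For the upper bound, take a code of depth at most $m$ on $n$ uses. Collect the blocks of each size into groups of $m!$ uses, and complete unfinished groups with idle uses. After adding idle groups if necessary, we have a code for $n':=\lfloor n/m!\rfloor+m$ uses of $\mathcal N^{\otimes m!}$, whose codewords are separable across these uses.

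The outputs of $\mathcal N^{\otimes m!}$ form a compact subset $\mathcal K$ of a probability simplex. Triangulate the simplex, and let $W$ be the classical channel whose rows are the vertices of the cells that meet $\mathcal K$. Every point of $\mathcal K$ is a mixture of rows of $W$.

The function $F$ is uniformly continuous, and it is bounded away from zero on $\mathcal K^K$. For any $\xi>0$, a sufficiently fine triangulation therefore makes $W$ satisfy the hypothesis of Theorem 2, with

$$\ell_K(W)\leq\ell_K(\mathcal N^{\otimes m!})+\xi.$$

The output of each codeword is a mixture of outputs of words for $W^{\otimes n'}$. Keep the decoder, and select for each message a word of least error. The resulting classical code has no larger error than the original one. If the original rate is $r>0$, the new rate is at least $r/2$ for large $n$. Hence

$$E_L^{(m)}(r,\mathcal N)\leq\frac1{m!}E_L^\emptyset(r/2,W)\leq\frac1{m!}\ell_K(W)\leq\ell_K^\infty(\mathcal N)+\xi.$$

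Letting $\xi$ and $r$ tend to zero completes the proof. ∎

## Appendix B: Proof of Lemma 14

Let $s:=\log M/(2n\log|\mathcal X|)$. For a non-empty set $\mathcal C\subseteq[M]$ and $j$ uniform on $\mathcal C$, write $X_V:=x_j|_V$, and define

$$\Theta(\mathcal C):=\log|\mathcal C|-s\sum_V\mathsf H(X_V),$$

where $\mathsf H$ is the Shannon entropy. Choose $\mathcal C$ to maximise $\Theta$. Then $\log|\mathcal C|\geq\Theta([M])\geq\frac12\log M$.

Given $\varphi$, let $Z$ be the indicator of the event $\varphi(x_j)>\mathbb E\varphi(x_j)$. Conditioned on $Z$, the message $j$ is uniform on a subset $\mathcal C_Z$. By maximality,

$$0\leq\Theta(\mathcal C)-\mathbb E\,\Theta(\mathcal C_Z)=\mathsf H(Z)-s\sum_VI(Z:X_V).$$

Thus $\sum_VI(Z:X_V)\leq(\log2)/s$, and

$$\mathbb E|\varphi-\mathbb E\varphi|\overset{\rm(i)}{=}\mathbb E\big|\mathbb E[\varphi|Z]-\mathbb E\varphi\big|\overset{\rm(ii)}{\leq}\sum_V|V|\sqrt{\tfrac12I(Z:X_V)}\overset{\rm(iii)}{\leq}\sqrt{\frac{nm\log2}{2s}}\leq n\sqrt{\frac{m\log|\mathcal X|}{\log M}}.$$

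In (i) we used that $\varphi-\mathbb E\varphi$ does not change sign once $Z$ is fixed. Step (ii) follows from the inequalities of Pinsker and Jensen. Step (iii) is the Cauchy–Schwarz inequality, together with $\sum_V|V|^2\leq nm$. ∎
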